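# Additive inverse regression with an unknown link: exact rates and the limits of the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $G(\theta_1(x_1)+\dots+\theta_d(x_d))$ with unknown link $G$ is observed through a convolution operator at random points with unknown density. We determine the exact minimax rates in the uniform norm for the signal and for its components. In contrast to direct regression, the signal suffers from the curse of dimensionality when the convolution kernel is a product. The components do not. If three of them are strictly monotone, all of them can be estimated at the one-dimensional deconvolution rate, by an estimator which is asymptotically equivalent to one that knows the link and the other components. If only two are monotone, a resonance between the link and one component can conceal the other. This produces a new rate and a sharp threshold for the oracle property.

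Keywords: inverse regression; additive models; unknown link; oracle property; minimax rate

Mathematical subject classification: Primary 62G20; Secondary 62G08, 62C20

## 1 Introduction

Suppose that independent pairs $(X_k,Y_k)\in\mathbb R^d\times\mathbb R$ follow the inverse regression model

$$Y_k=g(X_k)+\varepsilon_k\quad(k=1,\dots,N),\qquad g(z)=\int_{\mathbb R^d}\psi(z-t)\,\theta(t)\,dt, \tag{1.1}$$

where the kernel $\psi$ is known and the signal $\theta$ is to be recovered. The attainable rates deteriorate quickly with $d$, and additivity of $\theta$ has been proposed as a remedy. Klemelä and Mammen (2010) proved an oracle inequality for additive signals in white noise. Hildebrandt et al. (2013) treated model (1.1) on a grid and under a known design density. Bissantz et al. (2013) combined smooth backfitting [Mammen et al. (1999)] with Fourier inversion. Their aim was an oracle property that needs no knowledge of the joint design density: each component should be estimable as accurately as if the others were given.

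The last two papers use the fact that convolution preserves additivity, so that only the one-dimensional marginals of $\psi$ have to be inverted. This is lost if the signal is additive only on an unknown scale, that is

$$\theta(x)=G\big(\theta_1(x_1)+\dots+\theta_d(x_d)\big) \tag{1.2}$$

with an unknown increasing link $G$. In direct regression such a link is harmless. The one-dimensional rate and the oracle property both survive [Horowitz (2001), Horowitz and Mammen (2007, 2011); for general compositions see Juditsky et al. (2009), Schmidt-Hieber (2020)]. For inverse problems the closest work we know is Abraham and Deo (2023). They obtain posterior contraction rates for compositional signals, including (1.2), in problems governed by elliptic equations, but not the minimax rates.

We find these rates for the model (1.1)–(1.2). Let the link have smoothness $r$ and the components smoothness $s$. For illustration let $\psi$ be a product of $d$ kernels, each with degree of ill-posedness $\beta$. Three phenomena appear.

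* The rate for the signal is never better than $(\log N/N)^{r/(2r+2d\beta+1)}$, although every unknown function is univariate.
* If at least three components are strictly monotone, all components can nevertheless be estimated at the oracle rate $(\log N/N)^{s/(2s+2\beta+1)}$. This holds for every $d\ge3$ and every $\beta$, and the design density need not be known or smooth.
* If only two components are monotone, the minimax rate is the slower of the oracle rate and $(\log N/N)^{(r+s-1)/(2r+4\beta)}$. For $r=s$ the oracle rate is attainable if and only if $\beta\le s^2-\frac12$.

The last rate has the following origin. A wave of frequency $J$ in the link oscillates in two coordinates and is damped by the factor $J^{-2\beta}$. If $\theta_2$ carries a ripple of the same frequency, their interaction contains a term depending on $x_1$ alone. The data reveal this term, but not whether it comes from the link or from $\theta_1$.

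Section 2 describes the estimator, Section 3 states the results, and Section 4 evaluates them for specific kernels. The proofs are in Section 5.

## 2 Estimation with an unknown link in inverse regression

For $a>0$ let $\|F\|_a$ be the Hölder norm. It is the sum of the suprema of all derivatives of order less than $a$ and of the Hölder constants, with exponent $a-\lceil a\rceil+1$, of the highest ones. We write $|F|_T$ for the supremum of $|F|$ over $[-T,T]^k$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $\|\cdot\|_{W^a}$ for the $L^2$-Sobolev norm, and $\Phi_F(\omega)=\int F(x)e^{i\omega\cdot x}dx$.

Fix $r\ge s\ge2$, $L>1$, $p\in\{2,\dots,d\}$, and an even $C^\infty$ probability density $w$ supported in $[-1,1]$. A link is called *admissible* if

$$|G(0)|\le L,\qquad G'\ge 1/L,\qquad \|G'\|_{r-1}\le L. \tag{2.1}$$

Components $\theta_1,\dots,\theta_d:\mathbb R\to\mathbb R$ are called admissible if

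$$\|\theta_j'\|_{s-1}\le L\ \ (j\le d),\qquad \theta_j'\ge1/L\ \ (j\le p), \tag{2.2}$$

$$\langle\theta_j,w\rangle=0\ \ (j\le d),\qquad \langle\theta_1',w\rangle=1. \tag{2.3}$$

Thus $p$ components are monotone and the others have arbitrary shape. Condition (2.3) fixes location and scale, which could otherwise be absorbed in $G$. For $I\subset\{1,\dots,d\}$ the weighted marginal of the signal is again of the form (1.2):

$$m_I(x_I)=\int\theta(x)\prod_{j\notin I}w(x_j)\,dx_j=H_I\Big(\sum_{j\in I}\theta_j(x_j)\Big),\qquad H_I(u)=\int G\Big(u+\sum_{j\notin I}\theta_j(x_j)\Big)\prod_{j\notin I}w(x_j)\,dx_j. \tag{2.4}$$

We abbreviate the subscripts $\{j\}$ and $\{1,2\}$ by $j$ and $12$.

Let $K$ be an even $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil+1$. In any dimension, $K_h$ is the product kernel with bandwidth $h$, and $Q_hF=K_h*F$.

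The procedure consists of a fixed number of passes. The sample is split into equally large parts, and each pass uses a new part. A pass evaluates functions on the grid of mesh $1/N$ in a bounded window which does not depend on $N$. The windows and the bandwidths $h_0,h_*,h_I,h_G$ are specified in Section 5.

**(1) Linear functionals.** For $\tau\in C_c^\infty(\mathbb R^{|I|})$ put $\phi(x)=\tau(x_I)\prod_{j\notin I}w(x_j)$ and define $u$ by $\Phi_u(\omega)=\Phi_\phi(\omega)/\Phi_\psi(-\omega)$. Then $\langle m_I,\tau\rangle=\langle g,u\rangle$. Divide the current part of the sample into $\lceil32\log N\rceil$ blocks of equal size. In each block choose weights $v_k$ minimizing

$$\mathcal B(v)=\sup_{\tilde g}\Big|\sum_kv_k\tilde g(X_k)-\langle\tilde g,u\rangle\Big|+\Big(\sum_kv_k^2\Big)^{1/2}, \tag{2.5}$$

where $\tilde g$ runs through the convolutions of $\psi$ with admissible signals. Let $\hat\ell_I(\tau)$ be the median over the blocks of $\sum_kv_kY_k$. In particular, $\hat m_{I,h}(x)=\hat\ell_I(K_h(\cdot-x))$ estimates $m_I(x)$.

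**(2) Starting values.** Choose admissible $G^0,\theta_1^0,\dots,\theta^0_d$ whose marginals $m_I^0$ minimize the largest deviation from $\hat m_{I,h_0}$ over the grid and over the pairs $I=\{1,j\}$, $j\geq 2$. Let $H_I^0$ be the corresponding links in (2.4), and put $\kappa_I=(H_I^0)'$. These functions stay fixed in Step (3).

**(3) Correction of the components.** Let $\tilde\theta_1,\dots,\tilde\theta_d$ be the current components. Each index $j$ is given a monotone partner $l$, namely $l=2$ if $j=1$ and $l=1$ otherwise. With $I=\{j,l\}$ and $\tilde S_I=\tilde\theta_j(x_j)+\tilde\theta_l(x_l)$ define

$$\tilde m_j(x)=\int H_I^0\big(\tilde\theta_j(x)+\tilde\theta_l(z)\big)w(z)\,dz,\qquad q_j(x)=\int\kappa_I\big(\tilde\theta_j(x)+\tilde\theta_l(z)\big)w(z)\,dz,$$

$$\tau_{j,x}(x_j,x_l)=w(x_j)\,\mu_l\big(\tilde S_I-\tilde\theta_j(x)\big)\,\tilde\theta_l'(x_l),\qquad \mu_l=(w/\tilde\theta_l')\circ\tilde\theta_l^{-1}. \tag{2.6}$$

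Functionals of the residual $m_I-H_I^0(\tilde S_I)$ are estimated by

$$\hat d_I(\tau)=\hat\ell_I(P_I\tau)-\langle H_I^0(\tilde S_I),P_I\tau\rangle,\qquad P_I=2Q_{h_I}-Q_{h_I}^2 .$$

With $\hat m_j=\hat m_{j,h_*}$ the update is

$$\theta_j^+(x)=\tilde\theta_j(x)+\frac{\hat m_j(x)-\tilde m_j(x)-\hat d_I(\tau_{j,x})-\hat d_{12}(\tau^*_{j,x})}{q_j(x)}. \tag{2.7}$$

The term with $\tau_{j,x}$ removes the error in the link. The term with $\tau_{j,x}^*$, which is defined in (5.11), removes the error in the partner. The new components are the admissible ones closest to $\theta_1^+,\dots,\theta_d^+$ in the maximum distance on the grid. After $k_0$ passes we obtain $\hat\theta_1,\dots,\hat\theta_d$.

**(4) The link.** Put $\hat S=\sum_j\hat\theta_j(x_j)$, $\bar\theta_j=Q_{h_G}\hat\theta_j$ and $\bar S=\sum_j\bar\theta_j(x_j)$. Starting from $\tilde G=G^0$, compute

$$G^+(u)=\tilde G(u)+\hat\ell_{\{1,\dots,d\}}(\chi_u)-\langle\tilde G(\hat S),\chi_u\rangle,\qquad \chi_u=K_{h_G}(\bar S-u)\,\bar\theta_1'(x_1)\prod_{j\ge2}w(x_j), \tag{2.8}$$

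and replace $\tilde G$ by the admissible link closest to $G^+$ on the grid. After $k_0$ passes we obtain $\hat G$. The signal is estimated by $\hat\theta=\hat G(\hat S)$.

**Remark 2.1.**

(a) It suffices to minimize (2.5) up to a factor two and the other criteria up to $1/N$. The choices can therefore be made measurably from countable dense sets.

(b) Several ingredients are borrowed. The marginals (2.4) are those of marginal integration [Linton and Nielsen (1995)]. The weights in (2.5) are minimax linear weights [see Hirshberg and Wager (2021)], and the median over blocks goes back to Nemirovsky and Yudin (1983). The operator $P_I$ is a twicing kernel [see Newey et al. (2004)]. Step (2) is analyzed through the ratios of derivatives used by Horowitz (2001). The main new ingredients are the inversion formula (5.10) behind the update (2.7) and the lower bound by resonance.

## 3 Asymptotic properties

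We work under the following assumptions.

* **(A1)** The signal has the form (1.2) with admissible link and components.
* **(A2)** The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.
* **(A3)** We have $\int\psi=1$ and $\int(1+|t|)^3|\psi(t)|\,dt<\infty$, and $1/\Phi_\psi$ is a $C^\infty$ function. For every nonempty $I$ there are $\beta_I>0$ and $\nu\ge0$ such that, for all multi-indices $\mathbf k$,
$$|\partial^{\mathbf k}(1/\Phi_\psi)(\omega)|\le C_{\mathbf k}(1+|\omega_I|)^{\beta_I}(1+|\omega_{-I}|)^{\nu}, \tag{3.1}$$
$$|\Phi_\psi(\omega)|\le C\big(\min_{j\in I}|\omega_j|\big)^{-\beta_I}\quad\text{if }\omega_{-I}=0. \tag{3.2}$$
Here $\omega_{-I}$ collects the coordinates outside $I$. We put $\beta=\max_j\beta_{j}$ and $\bar\beta=\beta_{\{1,\dots,d\}}$, and assume $\beta_I\le2\beta$ if $|I|=2$.
* **(A4)** The $X_k$ are i.i.d. with a density $f\ge f_0$, where $f_0(x)=c(1+|x|)^{-M}$ for some $c,M>0$. If $1/\Phi_\psi$ is a polynomial, $f_0$ may be any positive continuous function.

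**Remark 3.1.** The number $\beta_I$ is the degree of ill-posedness of the marginal of $\psi$ on the coordinates in $I$. By (3.1) and (3.2) it is nondecreasing in $I$. Assumption (A3) holds with $\beta_I=\sum_{j\in I}b_j$ if $\Phi_\psi=\prod_j(1+\omega_j^2/\lambda^2)^{-b_j/2}$, and also for products of Gamma densities with shape parameters $b_j$. It holds with $\beta_I=b$ if $\Phi_\psi=(1+|\omega|^2)^{-b/2}$. The product Laplace kernel and the correlated normal design simulated by Bissantz et al. (2013) satisfy (A3) and (A4).

With $e_N=(\log N)/N$ define

$$\delta_{\rm or}=e_N^{\frac{s}{2s+2\beta+1}},\qquad \delta_{\rm res}=e_N^{\frac{r+s-1}{2r+2\beta_{12}}},\qquad \delta_{\rm link}=e_N^{\frac{r}{2r+2\bar\beta+1}} .$$

**Theorem 3.2.** *Let $T>0$ and assume (A1)–(A4). Uniformly over the admissible signals and the densities $f\geq f_0$,*

$$\mathbb E\max_{j\le d}|\hat\theta_j-\theta_j|_T\le C\begin{cases}\delta_{\rm or}&\text{if }p\ge3,\\ \max\{\delta_{\rm or},\delta_{\rm res}\}&\text{if }p=2,\end{cases} \tag{3.3}$$

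$$\mathbb E|\hat\theta-\theta|_T\le C\max\{\delta_{\rm or},\delta_{\rm link}\}. \tag{3.4}$$

*These are the minimax rates. If the errors are normal, then for every design distribution, even a known one, and for large $N$, the maximal risk of any estimator is at least a positive constant times the respective right-hand side. The lower bound $\delta_{\rm or}$ remains valid if the link and all components but one are known, provided the unknown one has $\beta_j=\beta$.*

A statistician who knows $G$ and all components except $\theta_j$ knows the function $H_j$ in (2.4), and can estimate $\theta_j$ by $H_j^{-1}\circ\hat m_j$. Our estimator reproduces this oracle to first order.

**Theorem 3.3.** *Assume (A1)–(A4), and let $p\ge3$ or $\delta_{\rm res}=o(\delta_{\rm or})$. There is $c>0$ such that, with probability $1-O(N^{-2})$, the values (2.7) of the last pass satisfy*

$$\big|\theta_j^+(x)-H_j^{-1}(\hat m_j(x))\big|\le CN^{-c}\,\delta_{\rm or}$$

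*for all $j$ and all grid points $x\in[-T,T]$.*

**Remark 3.4.**

(a) The proof uses only that $\hat m_j-m_j=O(\delta_{\rm or})$ on the grid, and any fixed point can be added to the grid. Hence any estimator of $m_j$ with this accuracy may be used in (2.7). A limit theorem for it, at the scale $\delta_{\rm or}$ up to logarithms, passes to $\theta_j^+$ by the delta method.

(b) The contours $\{x:\theta(x)=\theta(x^0)\}$ depend only on the components, so their estimation is governed by (3.3). The slow rate $\delta_{\rm link}$ concerns only the values attached to the contours.

(c) Some non-degeneracy of two components is needed, because a single non-constant component cannot be separated from the link. We use global monotonicity for this purpose. The quantities $r,s,L,p$ are treated as known. We make no claim about optimal constants or computational cost.

**Corollary 3.5.** *Assume (A1)–(A4) with normal errors and $\beta_I=|I|\beta$.*

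*(i) For $r=s$ the minimax rate for the signal is $e_N^{s/(2s+2d\beta+1)}$.*

*(ii) The components can be estimated at the oracle rate $\delta_{\rm or}$ if and only if*

$$p\ge3\qquad\text{or}\qquad(2\beta+1)(s+1-r)\le2s^2 .$$

This follows from Theorem 3.2, since the last inequality is a rearrangement of $(r+s-1)(2s+2\beta+1)\ge s(2r+4\beta)$.

## 4 Examples

Let $r=s=2$ and $\Phi_\psi(\omega)=\prod_j(1+\omega_j^2)^{-\beta/2}$, so that $\beta=2$ is the product Laplace kernel. Table 1 gives the exponents of $e_N$ in the minimax rates.

| $\beta$ | components, $p\ge3$ | components, $p=2$ | signal, $d=2$ | signal, $d=3$ | signal, $d=10$ |
|---|---|---|---|---|---|
| 2 | 2/9 | 2/9 | 2/13 | 2/17 | 2/45 |
| 4 | 2/13 | 3/20 | 2/21 | 2/29 | 2/85 |
| 8 | 2/21 | 1/12 | 2/37 | 2/53 | 2/165 |

*Table 1: Minimax exponents for product kernels. For $p=2$ the oracle rate is lost when $\beta>7/2$.*

If $p\ge3$ and the link is known, $G(\hat S)$ estimates the signal with the exponent in the column for $p\geq3$. The loss in the last columns is therefore the price of not knowing one univariate function.

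For the isotropic kernel with $\Phi_\psi=(1+|\omega|^2)^{-\beta/2}$, both $\delta_{\rm res}$ and $\delta_{\rm link}$ are at most $\delta_{\rm or}$, and everything is estimable at the one-dimensional rate. This kernel has the same one-dimensional marginals as the product kernel. The two kernels thus generate identical data in the additive model without a link, but very different problems in model (1.2).

## 5 Appendix: Proof of Theorems 3.2 and 3.3

Throughout, $N$ is large. Constants may depend on the windows, but not on $N$, on $f$ or on the admissible functions involved.

By (2.4), $H_I'\ge1/L$ and $\|H_I'\|_{r-1}\le L$. If some $k\le p$ lies outside $I$, then $w/\theta_k'$ is Lipschitz, and integration by parts in $x_k$ gives

$$H_I''(u)=-\int G'\Big(u+\sum_{j\notin I}\theta_j(x_j)\Big)\,(w/\theta_k')'(x_k)\,dx_k\prod_{j\notin I\cup\{k\}}w(x_j)\,dx_j .$$

So $H_I$ gains one derivative. This is the only place where a third monotone component is used. For the pairs $I=\{1,j\}$ we conclude

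$$\|H_I'\|_{\varrho_I-1}\le C,\qquad \varrho_I=\begin{cases}\min\{r,s+1\}&\text{if }p=2,\ I=\{1,2\},\\ s+1&\text{otherwise.}\end{cases} \tag{5.1}$$

The same holds for $H_I^0$. Put $\gamma_I=\max\{\beta_I,s-\frac12\}$ and $\gamma=\max\{2\beta,s-\frac12\}$, and define

$$h_0=e_N^{\frac1{2s+2\gamma+2}},\qquad h_*=e_N^{\frac1{2s+2\beta+1}},\qquad h_G=e_N^{\frac1{2r+2\bar\beta+1}},$$

$$\xi=\max\Big\{h_0^{2s},\ e_N^{\frac{\varrho_{12}+s-1}{2\varrho_{12}+2\gamma_{12}}}\Big\},\qquad h_I=\xi^{\frac1{\varrho_I+s-1}},\qquad \eta=\xi^{\frac1{2s}} .$$

From $s\le\varrho_I\le s+1$ and $\gamma_I\le\gamma$ we get

$$e_N^{1/2}\le h_I^{\varrho_I+\gamma_I},\qquad \max\{\delta_{\rm or},\xi,h_0,h_I\}\le\eta\le h_I^{\varrho_I-s}. \tag{5.2}$$

Moreover, for some $c>0$,

$$\xi\le N^{-c}\delta_{\rm or}+\mathbb 1\{p=2\}\,\delta_{\rm res}. \tag{5.3}$$

Indeed, $h_0^{2s}=e_N^{s/(s+\gamma+1)}$ and $s+\gamma+1<2s+2\beta+1$. The second entry of $\xi$ is at most the first if $\varrho_{12}=s+1$. Its exponent exceeds $s/(2s+1)$ if $\gamma_{12}=s-\frac12$. In the remaining case $p=2$ and it equals $\delta_{\rm res}$.

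The upper bounds follow from four statements. First, for $\tau\in C^\infty$ supported in a fixed cube, conditionally on the earlier parts of the sample,

$$\mathbb P\Big(|\hat\ell_I(\tau)-\langle m_I,\tau\rangle|>Ce_N^{1/2}\|\tau\|_{W^{\beta_I}}\Big)\le N^{-4}. \tag{5.4}$$

The procedure evaluates $O(N^2)$ functionals. Hence all of them obey the bound in (5.4) on an event $\Omega$ of probability $1-O(N^{-2})$. The other three statements hold on $\Omega$.

Second, put $\Gamma_I=H_I-H_I^0$. For any $T_1$, if the window of Step (2) is large enough,

$$\max_j|\theta_j^0-\theta_j|_{T_1}+\max_I|\Gamma_I'|_{T_1}\le C\eta. \tag{5.5}$$

Third, for every $T_2$ there is $T_3$ with the following property. If $\alpha=\max_j|\tilde\theta_j-\theta_j|_{T_3}=O(\eta)$ and $T_1$ is large enough, then on the grid in $[-T_2,T_2]$

$$\theta_j^+-\theta_j=\frac{\hat m_j-m_j}{q_j}+O(\xi+\eta\alpha). \tag{5.6}$$

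Fourth, for every $T_2$ there is $T_3$ such that on the grid in $[-T_2,T_2]$

$$|G^+-G|\le C\Big(\delta_{\rm link}+\max_j|\hat\theta_j-\theta_j|_{T_3}+h_G|\tilde G-G|_{T_2+2}\Big). \tag{5.7}$$

We first deduce (3.3), (3.4) and Theorem 3.3. Fix $k_0$ with $\max\{\eta,h_G\}^{k_0}\le1/N$ for large $N$. As the number of passes is fixed, the windows can be chosen backwards from the last pass.

The marginals $m_I$ have bounded Hölder norms of order $s$ on every fixed cube, and $\|K_h\|_{W^a}\le Ch^{-a-|I|/2}$. So on $\Omega$

$$|\hat m_{I,h}-m_I|\le C\big(h^s+e_N^{1/2}h^{-\beta_I-|I|/2}\big) \tag{5.8}$$

on the grid. In particular $\hat m_j-m_j=O(\delta_{\rm or})$.

Passing to the closest admissible functions at most doubles the error on the grid, and passing from the grid to the window adds $O(1/N)$. Since $q_j\ge1/L$, a pass of Step (3) turns an error $\alpha$ into $O(\delta_{\rm or}+\xi+\eta\alpha)$. By (5.2) the error stays of order $\eta$, and after $k_0-1$ passes it is $O(\delta_{\rm or}+\xi)$. Together with (5.3) this gives (3.3) on $\Omega$. Iterating (5.7) in the same way gives (3.4) on $\Omega$, because $\delta_{\rm res}\le\delta_{\rm link}$. The losses are bounded, so the complement of $\Omega$ is negligible.

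For Theorem 3.3, Taylor's formula gives

$$H_j^{-1}(\hat m_j)=\theta_j+\frac{\hat m_j-m_j}{H_j'(\theta_j)}+O(\delta_{\rm or}^2),$$

and (5.5) gives $H_j'(\theta_j(x))=\int H_I'(\theta_j(x)+\theta_l(z))w(z)\,dz=q_j(x)+O(\eta)$. By (5.6) the difference in Theorem 3.3 is $O(\xi+\eta\delta_{\rm or})$. The assertion follows from (5.3), since $\delta_{\rm res}$ and $\delta_{\rm or}$ are both powers of $e_N$.

***Proof of (5.4):*** By (3.1), $u$ is a Schwartz function, and $\langle g,u\rangle=\langle m_I,\tau\rangle$ by Fubini's theorem. Plancherel's identity, Leibniz' rule, (3.1) and the rapid decay of $\Phi_w$ and its derivatives give, for each integer $k$,

$$\int u^2(x)(1+|x|)^{2k}dx\le C\sum_{|\mathbf k|\le k}\|x_I^{\mathbf k}\tau\|_{W^{\beta_I}}^2\le C\|\tau\|^2_{W^{\beta_I}} .$$

If $1/\Phi_\psi$ is a polynomial, $u$ is also supported in a fixed cube. In both cases of (A4), therefore,

$$U^2:=\int u^2(x)(1+|x|)^6/f(x)\,dx\le C\|\tau\|^2_{W^{\beta_I}} .$$

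Let $\|F\|_*=\sup_x|F(x)|/(1+|x|)^3$. Admissible signals grow at most linearly. Up to an error $Ct$ in this norm, a signal is thus determined by uniform $t$-approximations of $d+1$ Lipschitz functions on intervals of length $Ct^{-1/2}$. Hence the admissible signals have metric entropy $O(t^{-3/2})$ for $\|\cdot\|_*$. The same holds for their convolutions with $\psi$, since $\|\psi*F\|_*\le C\|F\|_*$.

Consider a block of size $n\asymp1/e_N$ and the infeasible weights $v_k^0=u(X_k)/(nf(X_k))$. They satisfy $\mathbb E\sum_kv_k^0\tilde g(X_k)=\langle\tilde g,u\rangle$. Put $V^2=\sum_k(v_k^0)^2(1+|X_k|)^6$. Given the design, the symmetrized process $\sum_k\pm v_k^0\tilde g(X_k)$ is sub-Gaussian for the metric $V\|\cdot\|_*$. The expected supremum of the centred process is at most twice that of the symmetrized one, and the latter is bounded by the entropy integral [van der Vaart and Wellner (1996), Lemma 2.3.1 and Corollary 2.2.8]. Thus

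$$\mathbb E\,\mathcal B(v^0)\le C\,\mathbb EV\,\Big(1+\int_0^1t^{-3/4}dt\Big)\le CU/\sqrt n .$$

The chosen weights depend only on the design and satisfy $\mathcal B(v)\le2\mathcal B(v^0)$. Consequently $\mathbb E|\sum_kv_kY_k-\langle g,u\rangle|\le CU/\sqrt n$. Each block exceeds four times this bound with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of the blocks do so is at most $\exp(-32\log N/8)=N^{-4}$.

***Proof of (5.5):*** By (5.8) and the choice of the starting values, $m_I^0-m_I=O(h_0^s)$ on the window for all $I=\{1,j\}$. Interpolation with the Hölder norm of order $s$ shows that the gradients differ by $O(h_0^{s-1})=O(\eta)$. By (2.3) and (2.4),

$$\frac1{\theta_2'(x_2)}=\int\frac{\partial_1m_{12}}{\partial_2m_{12}}\,w(x_1)\,dx_1,\qquad \theta_1'=\theta_2'\,\frac{\partial_1m_{12}}{\partial_2m_{12}},\qquad \theta_j'=\theta_1'\,\frac{\partial_jm_I}{\partial_1m_I},\qquad H_I'(\theta_1+\theta_j)=\frac{\partial_1m_I}{\theta_1'} .$$

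The starting values satisfy the same identities, and all denominators are at least $L^{-2}$. Thus $(\theta_j^0-\theta_j)'=O(\eta)$ on the window, and $\theta_j^0-\theta_j=O(\eta)$ by (2.3). Since $\kappa_I$ is Lipschitz, the last identity gives $\Gamma_I'(\theta_1(x_1)+\theta_j(0))=O(\eta)$. As $\theta_1'\ge1/L$, the argument covers $[-T_1,T_1]$ if the window is large enough.

***Proof of (5.6):*** Put $a_k=\theta_k-\tilde\theta_k$. By (2.3), $\langle a_k,w\rangle=0$ for all $k$ and $\langle a_1,w'\rangle=0$. For $I=\{j,l\}$ define the residual and its linear part by

$$D_I=m_I-H_I^0(\tilde S_I),\qquad E_I=\Gamma_I(\tilde S_I)+\kappa_I(\tilde S_I)\big(a_j(x_j)+a_l(x_l)\big).$$

Since $m_I=H_I(\tilde S_I+a_j+a_l)$, Taylor's formula and (5.5) give

$$|D_I-E_I|_{T_3}\le C(\alpha^2+\eta\alpha)\le C\eta\alpha. \tag{5.9}$$

*(i) An exact inversion formula.* We construct $\tau_{j,x}^*$ from known quantities such that

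$$q_j(x)\,a_j(x)=\int E_I(x,z)w(z)\,dz-\langle E_I,\tau_{j,x}\rangle-\langle E_{12},\tau_{j,x}^*\rangle, \tag{5.10}$$

where $E_I(x,z)$ is the value at $x_j=x$, $x_l=z$.

For continuous $F$, substitution in (2.6) gives

$$\int F(\tilde S_I)\,\tau_{j,x}\,dx_l=w(x_j)\int F\big(\tilde\theta_j(x)+\tilde\theta_l(z)\big)w(z)\,dz .$$

We apply this with $F=\Gamma_I$ and $F=\kappa_I$, and use $\langle a_j,w\rangle=0$. The terms with $\Gamma_I$ cancel, and

$$\int E_I(x,z)w(z)\,dz-\langle E_I,\tau_{j,x}\rangle=q_j(x)a_j(x)+\langle a_l,\zeta\rangle,$$

$$\zeta(x_l)=\kappa_I\big(\tilde\theta_j(x)+\tilde\theta_l(x_l)\big)w(x_l)-\int\kappa_I(\tilde S_I)\,\tau_{j,x}\,dx_j .$$

Both terms of $\zeta$ have integral $q_j(x)$, so $\int\zeta=0$. Recall that $l\in\{1,2\}$, and set

$$\zeta_1=\mathbb 1\{l=1\}\,\zeta+\langle\tilde\theta_l,\zeta\rangle\,w',\qquad \zeta_2=\mathbb 1\{l=2\}\,\zeta .$$

Since $\langle\tilde\theta_1,w'\rangle=-1$ and $\langle a_1,w'\rangle=0$, we have

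$$\int\zeta_1=\int\zeta_2=0,\qquad \langle\tilde\theta_1,\zeta_1\rangle+\langle\tilde\theta_2,\zeta_2\rangle=0,\qquad \langle a_1,\zeta_1\rangle+\langle a_2,\zeta_2\rangle=\langle a_l,\zeta\rangle .$$

The primitives $Z_k(y)=\int_{-\infty}^y\zeta_k$ therefore have compact support, and $b:=\langle Z_1,\tilde\theta_1'\rangle=-\langle Z_2,\tilde\theta_2'\rangle$. With $w_k=w/\langle w,\tilde\theta_k'\rangle$ define

$$\varphi=Z_1(x_1)w_2(x_2)-w_1(x_1)Z_2(x_2)-b\,w_1(x_1)w_2(x_2),$$

$$\tau_{j,x}^*=\frac{\mathcal D\varphi}{\kappa_{12}(\tilde S_{12})},\qquad \mathcal D=\tilde\theta_2'(x_2)\,\partial_1-\tilde\theta_1'(x_1)\,\partial_2 . \tag{5.11}$$

The vector field $\mathcal D$ is divergence free and annihilates $\tilde S_{12}$. Hence $\mathcal D\varphi$ is orthogonal to $(\Gamma_{12}/\kappa_{12})(\tilde S_{12})$. Further, $\int\varphi\,\tilde\theta_2'\,dx_2=Z_1$ and $\int\varphi\,\tilde\theta_1'\,dx_1=-Z_2$. It follows that $\int\mathcal D\varphi\,dx_2=\zeta_1$ and $\int\mathcal D\varphi\,dx_1=\zeta_2$. Therefore

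$$\langle E_{12},\tau_{j,x}^*\rangle=\langle a_1,\zeta_1\rangle+\langle a_2,\zeta_2\rangle=\langle a_l,\zeta\rangle,$$

which proves (5.10).

For $|x|\le T_2$, the functions $\tau_{j,x}$ and $\tau_{j,x}^*$ are supported in a fixed square, because $\tilde\theta_l'\ge1/L$. We choose $T_3$ such that this square lies in $[-T_3+1,T_3-1]^2$. The functions $\tilde\theta_k'$, $\mu_l$, $\kappa_I$, $1/\kappa_I$ and $\zeta$ have bounded Hölder norms of order $s-1$, and $\|\varphi\|_s\le C$. Hence

$$\|\tau_{j,x}\|_{s-1}+\|\tau_{j,x}^*\|_{s-1}\le C .$$

Thus only the one-dimensional marginal is evaluated at a point in (5.10). The two-dimensional marginals enter through integrals against functions of smoothness $s-1$.

*(ii) Estimation of these integrals.* Let $\tau$ be either of the two functions, let $I$ be the corresponding pair, and write $h=h_I$. We claim that

$$|\hat d_I(\tau)-\langle D_I,\tau\rangle|\le C(\xi+\eta\alpha). \tag{5.12}$$

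We begin with the stochastic error. We have $\|\tau-Q_t\tau\|_{L^2}\le Ct^{s-1}$ for bounded $t$. Taking for $t$ a large multiple of $1/R$ shows that $\int_{|\omega|>R}|\Phi_\tau|^2\le CR^{2-2s}$ for $R\ge1$. We sum over dyadic annuli, using $\gamma_I>s-1$ and the rapid decay of $\Phi_K$, and obtain $\|P_I\tau\|_{W^{\gamma_I}}\le Ch^{s-1-\gamma_I}$. By (5.4) and (5.2),

$$|\hat d_I(\tau)-\langle D_I,P_I\tau\rangle|\le Ce_N^{1/2}h^{s-1-\gamma_I}\le Ch^{\varrho_I+s-1}=C\xi .$$

The bias factorizes as

$$\langle D_I,\tau-P_I\tau\rangle=\langle D_I-Q_hD_I,\ \tau-Q_h\tau\rangle .$$

The second factor is $O(h^{s-1})$ and has bounded support. In the first, $D_I=\Gamma_I(\tilde S_I)+O(\alpha)$. Fix a point $y$ of this support and let $\pi$ be the Taylor polynomial of $\tilde S_I$ at $y$ of degree $\lceil s\rceil-1$. On $y+[-h,h]^2$ we have $\tilde S_I-\pi=O(h^s)$. By (5.5) and (5.2),

$$\Gamma_I(\tilde S_I)-\Gamma_I(\pi)=O(\eta h^s)=O(h^{\varrho_I})$$

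on this square. By (5.1), $\Gamma_I\circ\pi$ has bounded Hölder norm of order $\varrho_I$ near $y$, so $Q_h$ changes its value at $y$ by $O(h^{\varrho_I})$. Thus $D_I-Q_hD_I=O(h^{\varrho_I}+\alpha)$. The bias is $O(\xi+h^{s-1}\alpha)$, and (5.12) follows from $h^{s-1}\le\eta$.

Finally, $\int D_I(x,z)w(z)\,dz=m_j(x)-\tilde m_j(x)$. Inserting (5.9), (5.10) and (5.12) in (2.7) proves (5.6).

***Proof of (5.7):*** Write $h=h_G$ and $\Gamma=G-\tilde G$. We have $\bar S-\hat S=O(h^s)$ and $\bar\theta_1'\ge1/(2L)$, and the derivatives of $\bar\theta_j$ of order $k\ge1$ are $O(h^{1-k})$. So $\chi_u$ is supported in a subset of measure $O(h)$ of a fixed cube $[-T_3,T_3]^d$, and its derivatives of order $k$ are $O(h^{-1-k})$. It follows that $\int|\chi_u|\le C$ and, by interpolation, $\|\chi_u\|_{W^{\bar\beta}}\le Ch^{-\bar\beta-1/2}$. By (5.4), the stochastic error in (2.8) is $O(h^r)=O(\delta_{\rm link})$.

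On the support of $\chi_u$,

$$\theta-\tilde G(\hat S)=\Gamma(\bar S)+O\Big(\max_j|\hat\theta_j-\theta_j|_{T_3}+h^s|\Gamma'|_{T_2+1}\Big).$$

Substitution in $x_1$ gives $\langle\Gamma(\bar S),\chi_u\rangle=Q_h\Gamma(u)=\Gamma(u)+O(h^r)$. Comparing $\Gamma'$ with $(Q_h\Gamma)'$ gives $|\Gamma'|_{T_2+1}\le C(h^{-1}|\Gamma|_{T_2+2}+h^{r-1})$. As $s\ge2$, this proves (5.7).

***Proof of the lower bounds:*** We use a continuous form of Fano's inequality [see Duchi and Wainwright (2013)]. Let $t$ be uniform on an interval, let $\theta^t$ be admissible signals, and let $F^t$ be the function to be estimated. Suppose that, for some $c_0,\Delta>0$ and some signal $\theta^\circ$,

$$\sup_{t'}\mathbb P_t\big(|F^t-F^{t'}|_T\le2\Delta\big)\le N^{-c_0},\qquad \sup_x\mathbb E_t\big|\psi*(\theta^t-\theta^\circ)(x)\big|^2\le\tfrac12c_0\sigma^2e_N . \tag{5.13}$$

Then the maximal risk of any estimator $\hat F$ is at least $\Delta/2$, whatever the design.

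To see this, compare the joint law of $t$ and the data with the law under which the data come from $\theta^\circ$, independently of $t$. Their Kullback–Leibler divergence is at most $\frac14c_0\log N$. The event $\{|\hat F-F^t|_T\le\Delta\}$ has probability at most $N^{-c_0}$ under the second law. By the data processing inequality, its probability under the first is at most $(\frac14c_0\log N+\log2)/(c_0\log N)\le\frac12$.

Below, $c_1>0$ is a small constant, chosen after $c_0$. We fix a real Schwartz function $\Lambda$ with $\Lambda(0)=1$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$.

*(a) The rate $\delta_{\rm or}$.* Let $\theta^\circ=\sum_kx_k$, with the identity as link and as every component. Take $j$ with $\beta_j=\beta$, $J=1/h_*$ and $t\in[0,T]$, and add $c_1J^{-s}\Lambda(J(x_j-t))$ to $\theta_j$. To preserve (2.3), subtract the $L^2$-projection of this perturbation onto the span of $w$ and $w'$. Its coefficients are smaller than any power of $1/J$.

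The resulting components are admissible for small $c_1$, because $L>1$. By Plancherel's identity in $t$ and (3.2), the expectation in (5.13) is at most $Cc_1^2J^{-2s-2\beta-1}=Cc_1^2e_N$. If $|t-t'|\ge C/J$, the two versions of $\theta_j$ differ by more than $c_1J^{-s}/2$ at the point $t$. So (5.13) holds with $\Delta\asymp\delta_{\rm or}$, for the component as well as for the signal.

*(b) The rate $\delta_{\rm link}$.* Keep the identity components, and let $G^t(u)=u+c_1J^{-r}\Lambda(J(u-t))$ with $J=1/h_G$ and $t\in[0,T]$. On functions of $\sum_kx_k$, convolution acts through the multiplier $\Phi_\psi(\omega,\dots,\omega)$. By (3.2), the expectation in (5.13) is at most $Cc_1^2J^{-2r-2\bar\beta-1}=Cc_1^2e_N$. As in (a), (5.13) holds for the signal with $\Delta\asymp\delta_{\rm link}$.

*(c) The rate $\delta_{\rm res}$ for $p=2$.* Put $\theta_j=0$ for $j\ge3$ and $J=e_N^{-1/(2r+2\beta_{12})}$. Let $n$ be the largest power of two not exceeding $J^{1/(2+2\beta_{12})}$, and put $J_0=J/n$. There are signs $\iota_k=\pm1$ with $|\sum_{k=n}^{2n-1}\iota_kz^k|\le\sqrt{2n}$ for $|z|=1$ [the Rudin–Shapiro signs, see Rudin (1959)]. Define

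$$R(y)=n^{-1/2}\sum_{k=n}^{2n-1}\iota_k\cos(kJ_0y),\qquad \Gamma_t(u)=c_1J^{-r}R(u-t),\qquad v(x_2)=c_1J^{-s}R(x_2),$$

where $t\in[0,2\pi/J_0]$. By Bernstein's inequality $|R^{(k)}|\le\sqrt2(2J)^k$, so $\|\Gamma_t'\|_{r-1}+\|v'\|_{s-1}\le Cc_1$. The reference signal is $\theta^\circ=x_1+x_2+v(x_2)$.

We use the link $u+\Gamma_t(u)$ and adjust the components so that the change in the signal has no additive part. Consider the real functions of $(x_1,x_2)$ with period $2\pi/J_0$ in each variable and Fourier coefficients $F_\omega$, under the norm

$$\|F\|_A=\sum_{\omega\in J_0\mathbb Z^2}|F_\omega|\,(1+|\omega|/J)^{\lceil s\rceil}.$$

They form a Banach algebra. Let $\Pi$ retain the frequencies with $\omega_1\omega_2=0$. It is a projection of norm one onto the additive functions. We solve

$$a=-\Pi\,\Psi(a),\qquad \Psi(a)=\Gamma_t(\theta^\circ+a)=\sum_{k\ge0}\frac{1}{k!}\,\Gamma_t^{(k)}(x_1+x_2)\,(v+a)^k . \tag{5.14}$$

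We have $\|\Gamma_t^{(k)}(x_1+x_2)\|_A\le C\sqrt n\,J^{-r}(2J)^k$ and $\|v\|_A\le C\sqrt n\,J^{-s}$. On the ball $\|a\|_A\le J^{-s}$, the map $\Psi$ therefore has Lipschitz constant $O(\sqrt nJ^{1-r})=o(1)$, and

$$\|\Psi(a)-\Gamma_t(x_1+x_2)\|_A\le CnJ^{1-r-s}=o(J^{-s}). \tag{5.15}$$

Since $\Pi$ annihilates $\Gamma_t(x_1+x_2)$, the contraction principle yields a solution $a=a_1(x_1)+a_2(x_2)$ of (5.14). It depends continuously on $t$ and satisfies $\|a\|_A\le CnJ^{1-r-s}$. We assign the constant term to $a_2$. The link $u+\Gamma_t(u)$ and the components $x_1+a_1$ and $x_2+v+a_2$ define a signal $\theta^t$ with

$$\theta^t-\theta^\circ=a+\Psi(a)=\Psi(a)-\Pi\Psi(a). \tag{5.16}$$

To meet (2.3) we centre the components, divide them by $\langle1+a_1',w\rangle$, and compensate in the link. This does not change the signal. All frequencies of $a_1$ are at least $J_0\ge J^{1/2}$ in modulus. So the shift of the first component and the change of scale are smaller than any power of $1/J$. The shift of the second component is $o(1)$. As $\|a_k'\|_{s-1}\le CJ^s\|a\|_A=o(1)$, the parameters are admissible for small $c_1$.

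Next we verify the separation in (5.13). The leading term in (5.14) is $-\Pi[\Gamma_t'(x_1+x_2)v(x_2)]$. The other terms have norm

$$O\big(n^{3/2}(J^{2-2r-s}+J^{2-r-2s})\big)=o(J^{1-r-s}),$$

because $r,s\ge2$ and $n\le J^{1/2}$. The average of $\Gamma_t'(x_1+x_2)v(x_2)$ over $x_1$ vanishes. In its average over $x_2$ the signs $\iota_k$ cancel, and we obtain, uniformly in $x_1$ and $t$,

$$a_1(x_1)=c_1^2J^{1-r-s}\big(B(x_1-t)+o(1)\big),\qquad B(z)=\frac1{2n}\sum_{k=n}^{2n-1}\frac kn\sin(kJ_0z).$$

Here $B(1/J)\ge\frac12\sin1>0.4$. Summation by parts gives $|B(z)|\le0.1$ whenever $z$ has distance at least $C/J$ from $(2\pi/J_0)\mathbb Z$. Evaluate the first components belonging to $t$ and $t'$ at $x_1=t'+1/J$. They differ by more than $\frac14c_1^2J^{1-r-s}$ unless $t$ lies in a set of probability $O(1/n)$. Since $n$ grows like a power of $N$, the first condition in (5.13) holds with $\Delta\asymp J^{1-r-s}=\delta_{\rm res}$.

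It remains to verify the second condition. By (5.15) and (5.16), $\theta^t-\theta^\circ=\Gamma_t(x_1+x_2)+W_t$ with $\|W_t\|_A\le CnJ^{1-r-s}$. Both coordinates of every frequency of $W_t$ are at least $J_0$ in modulus. Hence (3.2) and the choice of $n$ give

$$\sup_x|\psi*W_t|\le CnJ^{1-r-s}J_0^{-\beta_{12}}=Cn^{1+\beta_{12}}J^{1-s}\,J^{-r-\beta_{12}}=o(J^{-r-\beta_{12}}).$$

The frequencies of $\Gamma_t(x_1+x_2)$ have both coordinates at least $J$ in modulus. Parseval's identity in $t$ and (3.2) give, for every $x$,

$$\mathbb E_t\big|\psi*[\Gamma_t(x_1+x_2)]\big|^2\le Cc_1^2J^{-2r-2\beta_{12}}=Cc_1^2e_N .$$

So (5.13) holds for small $c_1$. Parts (a) and (c) give the lower bound matching (3.3), and parts (a) and (b) give the one matching (3.4). $\square$
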